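# When Compatibility Collapses to Benign Overfitting: a Case Study on Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Early stopping can generalize where interpolation does not. Xu, Teng, Yuan and Yao formalized this through *data-algorithm compatibility*, and proved that for gradient descent on linear regression it is strictly weaker than benign overfitting. We determine how far this conclusion extends when the same predictor is trained as a depth-$L$ linear network by gradient flow.

For every fixed Gaussian regression problem, we give a necessary and sufficient condition for compatibility. It implies that compatibility holds at all small initialization scales if and only if overfitting is benign, although the trajectory always contains a consistent predictor. For the spectrum $\lambda_k=k^{-\alpha}$, we find the length of the compatibility region and the sharp initialization threshold at every depth. There is a phase transition at $L=\alpha+1$. Above it, the network passes from the minimax rate to complete overfitting in a vanishing fraction of the training time.

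## 1 Introduction

Overparameterized models often learn the signal long before they fit the noise. Xu et al. [20] call a distribution and an algorithm *compatible* if the excess risk vanishes on some set of training times as the sample size $n$ grows. For linear regression, they obtain the region $(\omega(1),o(n))$, where time is the learning rate times the iteration count. Their result covers the spectra $k^{-\alpha}$, on which the minimum-norm interpolator is inconsistent [4].

They also propose compatibility as a minimal requirement for generalization, with deep networks as the intended application. This leads to the question studied here:

*Does the advantage of compatibility over benign overfitting survive depth?*

We keep the data, the loss and the class of predictors, and write the predictor as a product of $L$ layers initialized at scale $\rho$. Two effects of depth then interact.

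First, fitting noise increases the weights, and larger weights fit noise faster. This shortens the *plateau* on which the risk is small. Second, a small initialization delays learning. Sampling perturbs the delay by a relative amount of order $n^{-1/2}$, which produces a *jitter* in the position of the plateau. Compatibility holds exactly when the jitter is negligible compared with the plateau.

Consider $\lambda_k=k^{-2}$, the motivating example of [20]. The linear model is consistent until time $o(n^2)$. A four-layer network has a plateau of length $\Theta(n^{2/3})$, and it is compatible if and only if $\rho\, n^{7/12}\to\infty$. Well below this threshold, a run contains a predictor with excess risk $O(n^{-2/3})$ with high probability. Nevertheless, every stopping time chosen in advance gives constant excess risk with high probability.

Our contributions are the following.

- We characterize compatibility for every fixed spectrum and every depth (Theorem 4.1). At sufficiently small initialization, it is equivalent to benign overfitting (Corollary 4.1).
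- For inverse polynomial spectra, we determine the plateau and the initialization threshold without logarithmic gaps (Theorem 4.2). Well below the threshold, selecting a stopping time by validation and retraining on all the data also fails (Corollary 4.2).
- We show that overfitting is gradual for $L<\alpha+1$ and has a cutoff for $L>\alpha+1$. We identify the cutoff time, including its constant (Theorem 4.3).

## 2 Related Works

**Early Stopping in Linear Regression.** Wu et al. [19] and Kim et al. [11] give sharp risk bounds that improve on those of [20]. For $\lambda_k=k^{-\alpha}$, their variance bounds place the end of the compatibility region at order $n^\alpha$. These results concern filters chosen independently of the labels. A deep network generates its own label-dependent filter and its own random clock.

**Deep Linear Networks.** The conservation laws and the reduced dynamics that we use are standard [17, 2, 8]. Advani and Saxe [1] use such a reduction to argue that optimal stopping should remain effective at depth, and Lampinen and Ganguli [14] treat multiple outputs. Azulay et al. [3] use a time change to identify the limit of training. Chatterji and Long [6] show that this limit can overfit benignly, and Watanabe et al. [18] study how depth affects the scaling of training time.

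**Time Scales of Training.** The escape time $\rho^{2-L}$ from a small initialization is well known [10, 13]. Montanari and Urbani [16] use dynamical mean field theory to separate learning from overfitting in two-layer networks, and leave the width of the transition in their model undetermined. To our knowledge, the compatibility criterion, the initialization threshold and the cutoff proved here are new.

## 3 Preliminaries

### 3.1 Notations

**Data Distribution.** Let $x\sim N(0,\Sigma)$ in $\ell_2$, where
$$\Sigma=\operatorname{diag}(\lambda_k),\qquad 1=\lambda_1\ge\lambda_2\ge\dots>0,\qquad \textstyle\sum_k\lambda_k<\infty .$$
Let $y=x^\top\theta^*+\varepsilon$, with $0\ne\theta^*\in\ell_2$ and independent noise $\varepsilon\sim N(0,1)$. The distribution does not depend on $n$, and it satisfies Assumptions 1–3 of [20].

**Loss and Excess Risk.** For a sample $(X,Y)$ of size $n$, put
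$$\hat{\mathcal L}(\theta)=\tfrac1{2n}\|X\theta-Y\|^2,\qquad R(\theta)=\tfrac12\|\theta-\theta^*\|_\Sigma^2,$$
where $\|v\|_A^2=v^\top Av$. Write $H=X^\top X/n$, $b=X^\top Y/n=H\theta^*+\xi$ and $b_*=\Sigma\theta^*$. Let $\mu_1\ge\dots\ge\mu_n>0$ be the nonzero eigenvalues of $H$, with unit eigenvectors $v_j$. Then
$$\xi=\sum_{j\le n}\sqrt{\mu_j/n}\;\zeta_jv_j ,$$
where the $\zeta_j$ are independent standard Gaussians, independent of $X$.

**Asymptotics.** "With high probability" (w.h.p.) means with probability tending to one. Unless stated otherwise, the positive constants $c,C$ and those in $\asymp$ depend only on the distribution and the depth.

### 3.2 Definitions of Compatibility

**Definition 3.1 ([20]).** An algorithm with trajectory $(\theta_t)$ is *compatible* with the distribution if $\sup_{t\in T_n}R(\theta_t)\to0$ in probability for some nonempty sets $T_n$. These sets form a *compatibility region*.

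As in the theorems of [20], the sets $T_n$ are deterministic. They may depend arbitrarily on the distribution. The distribution is *benign* if the minimum-norm interpolator $\hat\theta=H^+b$ satisfies $R(\hat\theta)\to0$ in probability.

## 4 Analysis of Deep Linear Networks with Gradient Flow

### 4.1 Preliminaries for Deep Linear Networks

**Algorithm.** Fix $L\ge2$ and any hidden width. Write $\theta^\top=W_L\cdots W_1$, and run gradient flow on $\hat{\mathcal L}$ over all layers. We initialize as follows, with $\rho=\rho_n\in(0,1]$:

- $W_1=0$, so that $\theta_0=0$ as in [20];
- $W_l$ is $\rho$ times an orthogonal matrix for $1<l<L$;
- $W_L$ is a row vector of norm $\rho$.

A deterministic learning rate schedule only reparametrizes the flow, so it cannot restore compatibility. Appendix B treats Gaussian initialization and small discrete steps.

**The Linear Model.** Gradient flow directly on $\theta$ gives
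$$\bar\theta_s=\bar g_s(H)b,\qquad \bar g_s(\mu)=(1-e^{-s\mu})/\mu .$$
Its variance term is the increasing function
$$V(s)=\mathbb E\big[\|\bar g_s(H)\xi\|_\Sigma^2\mid X\big]=\sum_jV_j(s),\qquad V_j(s)=\frac{(1-e^{-s\mu_j})^2\|v_j\|_\Sigma^2}{n\mu_j}.$$
For $\delta>0$, let $\sigma_n(\delta)=\inf\{s:V(s)\ge\delta\}\in(0,\infty]$.

**Plateau and Jitter.** Define
$$P_n(\delta)=\int_0^{\sigma_n(\delta)}\frac{ds}{(1+\|\bar\theta_s\|^2)^{1-1/L}},\qquad \kappa(\rho)=\int_0^1\frac{dz}{(\rho^2+z^2)^{(L-1)/2}},$$
and
$$m_n=\kappa(\rho_n)/\|b_*\|,\qquad J_n=\kappa(\rho_n)/\sqrt n .$$
We have $\kappa(\rho)\asymp\rho^{2-L}$ for $L\ge3$, and $\kappa(\rho)\asymp\log(2/\rho)$ for $L=2$. The quantity $m_n$ is the typical delay before learning, and $J_n$ is the scale of its fluctuations. The plateau length $P_n(\delta)$ is computed from the linear trajectory and does not depend on $\rho$.

**Intrinsic Time.** Put
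$$G=\|W_L\cdots W_2\|,\qquad s(t)=\int_0^tG^2\,dt',$$
and let $t(s)$ be the inverse function. The *escape time* is $t_e=t(s_e)$, where $s_e=1/(4L)$.

### 4.2 Main Theorem for Deep Linear Networks with Gradient Flow

**Theorem 4.1.** The network is compatible with the distribution if and only if
$$P_n(\delta)/J_n\to\infty\quad\text{in probability, for every }\delta>0 .$$
Whether or not this holds, stopping when $s(t)=\sqrt n$ gives excess risk $O_P(n^{-1/2})$.

**Comparison with Benign Overfitting.** The plateau is infinite with high probability, for every $\delta$, exactly when the distribution is benign. The jitter can be made arbitrarily large by decreasing $\rho$.

**Corollary 4.1.**

1. A benign distribution is compatible for every sequence $\rho_n\in(0,1]$.
2. For every other distribution there are $\rho_n^*>0$ such that compatibility fails whenever $\rho_n\le\rho_n^*$ for all $n$.
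3. Let $L\ge3$. If $n\rho_n^{L-2}\to\infty$, every distribution is compatible. For each $\epsilon>0$, some distribution is incompatible at $\rho_n^{L-2}=n^{-1-\epsilon}$.

Thus the separation proved in [20] disappears at small initialization. Moreover, compatibility is not necessary for successful early stopping. The stopping rule in Theorem 4.1 always succeeds, and it uses no validation data.

### 4.3 Inverse Polynomial Spectra

In this subsection $\lambda_k=k^{-\alpha}$ with $\alpha>1$. Put $S=n^{\alpha/(\alpha+1)}$ and define $\tau_n$ by Table 1. Recall that $1/S$ is the minimax rate over a ball of parameters [5, 19].

**Table 1: Plateau length and the exact condition for compatibility.**

| Depth | $\tau_n$ | Compatible if and only if |
|---|---|---|
| $L=2$ | $n^{\alpha/2}$ | $\log(1/\rho_n)=o(n^{(\alpha+1)/2})$ |
| $3\le L<\alpha+1$ | $n^{\alpha/L}$ | $\rho_n^{2-L}=o(n^{1/2+\alpha/L})$ |
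| $L=\alpha+1$ | $S\log n$ | $\rho_n^{2-L}=o(\sqrt n\,S\log n)$ |
| $L>\alpha+1$ | $S$ | $\rho_n^{2-L}=o(\sqrt n\,S)$ |

**Theorem 4.2.** The network is compatible if and only if $J_n=o(\tau_n)$. In that case,
$$m_n+\big(\omega(1+J_n),\,o(\tau_n)\big)$$
is a compatibility region. Furthermore, there are $c_*,C>0$ such that the following hold for every sequence $\rho_n$.

1. W.h.p., $\{t:R(\theta_t)<c_*\}\subseteq[t_e,\,t_e+C\tau_n]$.
2. If $J_n/\tau_n\to\infty$, then $\sup_{t\ge0}\Pr[R(\theta_t)<c_*]\to0$.
3. W.h.p., stopping when $s(t)=S$ gives excess risk at most $C/S$.

Even for constant $\rho$, the region $(\omega(1),o(n))$ of [20] therefore fails as soon as $L>\alpha$.

A common procedure selects the training time on a held-out split and then retrains on all the data [9, §7.8]. It fails here even with perfect validation.

**Corollary 4.2.** Suppose $J_n/\tau_n\to\infty$, and fix $q\in(0,1)$. Train from the same initialization on the first $\lfloor qn\rfloor$ samples and on all $n$ samples. W.h.p., there is no time at which both runs have excess risk below $c_*$.

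We next describe how the plateau ends. Suppose $\rho_n\to\rho_\infty\in[0,1]$, and put
$$\Psi(h)=h^{-2/(L-1)}-\rho_\infty^2-\|\theta^*\|^2h^2,\qquad k(z)=\alpha^{-1}\Gamma(1-1/\alpha)\,z^{1/\alpha-1}.$$
Let $h$ be the unique positive continuous solution of
$$\Psi(h(x))=\int_0^x\!\!\int_0^xk(2x-y-y')\,h(y)h(y')\,dy\,dy', \tag{1}$$
and set $\vartheta=\int_0^\infty h^2$. Finally, let
$$\varsigma^2=\frac{(1+\|\theta^*\|_\Sigma^2)\|b_*\|_\Sigma^2+\|b_*\|^4}{\|b_*\|^6}.$$

**Theorem 4.3 (Cutoff).** Fix $\eta\in(0,1)$.

1. If $L<\alpha+1$, then w.h.p. $R(\theta_t)\ge c_\eta>0$ for all $t\ge t_e+\eta\tau_n$.
2. If $L>\alpha+1$, then $0<\vartheta<\infty$, and w.h.p.
$$R(\theta_t)\le \frac{C_\eta}{t-t_e}\qquad\text{for }0<t-t_e\le(1-\eta)\vartheta S,$$
$$\|\theta_t-\hat\theta\|\le\frac1n\ \text{ and }\ R(\theta_t)\ge c_*\qquad\text{for }t-t_e\ge(1+\eta)\vartheta S .$$
3. If $L>\alpha+1$ and $J_n/S\to r\in(0,\infty)$, then
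$$\sup_{t\ge0}\Pr[R(\theta_t)<c_*]\to2\Phi\Big(\frac{\vartheta}{2r\varsigma}\Big)-1,$$
where $\Phi$ is the standard normal distribution function.

Above the critical depth, the risk is still of minimax order at 99% of the plateau. At 101%, the network has reached the inconsistent interpolator.

## 5 Proof Sketch and Techniques

### 5.1 A Label-Dependent Filter

In intrinsic time, the network is comparable to the linear model on every eigendirection. The following statement is deterministic.

**Lemma 5.1.** The gain $G_s$ is increasing, and
$$\theta_{t(s)}=g_s(H)b,\qquad g_s(\mu)=\int_0^se^{-z\mu}\frac{G_s}{G_{s-z}}\,dz .$$
For all $s>0$ and $\mu\ge0$,
$$\bar g_s(\mu)\le g_s(\mu)\le L\bar g_s(\mu),\qquad|1-\mu g_s(\mu)|\le\frac{C_L}{1+s\mu}. \tag{2}$$

### 5.2 A Two-Sided Risk Comparison

Inequality (2) does not directly compare risks, because $g_s$ depends on the noise and $\Sigma$ does not commute with $H$. For the upper bound, we use that $g_s/\bar g_s$ is monotone in $\mu$. For the lower bound, we use that the filter does not depend on the signs of the coordinates $\langle b,v_j\rangle$.

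**Theorem 5.1.**

1. W.h.p., $R(\theta_{t(s)})\le C(1/s+1/n)+\|g_s(H)\xi\|_\Sigma^2$ for all $s>0$. For every $X$-measurable $s'\in(0,\infty]$,
$$\mathbb E\Big[\sup_{s\le s'}\|g_s(H)\xi\|_\Sigma^2\Bigm|X\Big]\le36L^2V(s').$$
2. If $t_n$ is deterministic and $R(\theta_{t_n})\to0$ in probability, then for every $\delta>0$, w.h.p. $s(t_n)<\sigma_n(\delta)$.

### 5.3 The Random Clock

The last ingredient converts intrinsic time back to training time. Its error term is uniform in $\rho$.

**Lemma 5.2.** W.h.p. the following hold.

1. $R(\theta_t)\ge R(0)/4$ for $t\le t_e$.
2. $G_s^2\asymp(1+\|\bar\theta_s\|^2)^{1-1/L}$ for all $s\ge s_e$.
3. $|t_e-m_n-J_nZ_n|\le C$, where $Z_n=\sqrt n\,(\|b\|^{-1}-\|b_*\|^{-1})$.

Moreover, $Z_n$ converges in law to $N(0,\varsigma^2)$.

The good times therefore lie in an interval of length of order $P_n(\delta)$, whose left end fluctuates on the scale $J_n$. Appendix A gives the full proofs.

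## 6 Conclusion

In deep linear networks, the advantage of compatibility over benign overfitting survives exactly as long as the plateau dominates the jitter. A sample-dependent clock restores it at every initialization scale. This suggests that a notion of compatibility for deep models should allow regions that depend on the sample.

Our results concern gradient flow and sufficiently small learning rates. They do not cover learning rates that reach the edge of stability. At $L=\alpha+1$ we determine the order of the plateau, but not whether it ends in a cutoff.

## References

1. M. Advani, A. Saxe. High-dimensional dynamics of generalization error in neural networks. arXiv:1710.03667.
2. S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. ICML, 2018.
3. S. Azulay et al. On the implicit bias of initialization shape: beyond infinitesimal mirror descent. ICML, 2021.
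4. P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. PNAS, 2020.
5. A. Caponnetto, E. De Vito. Optimal rates for the regularized least-squares algorithm. Found. Comput. Math., 2007.
6. N. Chatterji, P. Long. Deep linear networks can benignly overfit when shallow ones do. arXiv:2209.09315.
7. K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, 2001.
8. S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS, 2018.
9. I. Goodfellow, Y. Bengio, A. Courville. Deep Learning. MIT Press, 2016.
10. A. Jacot, F. Ged, B. Şimşek, C. Hongler, F. Gabriel. Saddle-to-saddle dynamics in deep linear networks. arXiv:2106.15933.
11. J. Kim, H. Fu, P. Bartlett, J. Lee, J. Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.
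12. V. Koltchinskii, K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. Bernoulli, 2017.
13. A. Kumar, J. Haupt. Towards understanding gradient flow dynamics of homogeneous neural networks beyond the origin. JMLR, 2025.
14. A. Lampinen, S. Ganguli. An analytic theory of generalization dynamics and transfer learning in deep linear networks. arXiv:1809.10374.
15. K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
16. A. Montanari, P. Urbani. Dynamical decoupling of generalization and overfitting in large two-layer networks. arXiv:2502.21269.
17. A. Saxe, J. McClelland, S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR, 2014.
18. T. Watanabe, R. Karakida, J. Teramae. Depth improves training-time scaling for difficult tasks in deep linear networks. arXiv:2610.35514.
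19. J. Wu, P. Bartlett, S. Kakade, J. Lee, B. Yu. Risk comparisons in linear regression: implicit regularization dominates explicit regularization. arXiv:2509.17251.
20. J. Xu, J. Teng, Y. Yuan, A. C.-C. Yao. Towards data-algorithm dependent generalization: a case study on overparameterized linear regression. NeurIPS, 2023. arXiv:2202.06054.

# Supplementary Materials

## A Proofs for the Main Results

### A.1 Preliminaries

We use two published results.

**(KL)** [12]. Let a centered Gaussian vector in a Hilbert space have covariance $A$, and put $r=\operatorname{Tr}A/\|A\|$. For $u\ge1$, with probability at least $1-e^{-u}$, its sample covariance satisfies
$$\|\hat A-A\|\le C\|A\|\Big(\sqrt{(r+u)/n}+(r+u)/n\Big).$$

**(DS)** [7]. For $k\le N$, the smallest singular value of an $N\times k$ standard Gaussian matrix is at least $\sqrt N-\sqrt k-u$ with probability at least $1-e^{-u^2/2}$.

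By (KL) and second moment computations, $\|H-\Sigma\|$, $\|\xi\|$ and $\|b-b_*\|$ are $O_P(n^{-1/2})$. Also, w.h.p. $\operatorname{Tr}H\le C$.

**Lemma A.1.** W.h.p. $\Sigma\preceq2H+Cn^{-1}I$. If $\lambda_k=k^{-\alpha}$, then w.h.p. $\Sigma\preceq2H+Cn^{-\alpha}I$.

*Proof.* For $\gamma\le1$, the covariance of $(\Sigma+\gamma I)^{-1/2}x$ has norm in $[1/2,1]$. Its trace is at most $C/\gamma$ in general, and at most $C\gamma^{-1/\alpha}$ in the second case. Take $\gamma=K/n$ or $\gamma=Kn^{-\alpha}$ respectively, with $K$ a large constant. Then (KL) with $u=\sqrt n$ gives $\Sigma-H\preceq(\Sigma+\gamma I)/2$. ∎

In particular, $V_j(s)\le(2s+Cs^2/n)\mu_j/n$. Hence w.h.p.
$$V(s)\le Cs/n\qquad(s\le n). \tag{3}$$

### A.2 Proof of Lemma 5.1

**Reduction.** Define unit vectors by $q_L=1$ and $q_{l-1}=W_l(0)^\top q_l/\rho$. Substitute
$$W_1=q_1w^\top,\qquad W_l=W_l(0)+(a-\rho)q_lq_{l-1}^\top\quad(l\ge2).$$
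Since $W_lq_{l-1}=aq_l$ and $W_l^\top q_l=aq_{l-1}$, this family is invariant under the flow. On it,
$$\theta=a^{L-1}w,\qquad\dot w=a^{L-1}(b-H\theta),\qquad\dot a=a^{L-2}\langle w,b-H\theta\rangle .$$
Thus $a^2=\rho^2+\|w\|^2$ and $G=a^{L-1}\ge\rho^{L-1}$. The flow exists for all time because $\int_0^t\|\dot W\|^2\le\hat{\mathcal L}(0)$, so $s(t)$ is a bijection of $[0,\infty)$.

With primes denoting derivatives in $s$, we have $w'=b/G-Hw$. Therefore
$$w_s=p_s(H)b,\qquad p_s(\mu)=\int_0^se^{-(s-u)\mu}G_u^{-1}\,du,\qquad g_s=G_sp_s .$$

**Monotonicity.** Integration by parts gives
$$\partial_sp_s(\mu)=G_s^{-1}-\mu p_s(\mu)=e^{-s\mu}\Big[G_0^{-1}+\int_0^se^{u\mu}(G_u^{-1})'\,du\Big]. \tag{4}$$
The function $\chi=\langle w,w'\rangle$ is positive for small $s>0$. Suppose it has a first positive zero $s$.

Up to that time $G$ increases, so the bracket in (4) is nonincreasing in $\mu$. There is thus a number $\bar\mu$ with $(\mu_j-\bar\mu)\,\partial_sp_s(\mu_j)\le0$ for all $j$. Since $p_s>0$, this gives $\langle Hw,w'\rangle\le\bar\mu\chi=0$. At this time $G'=0$, so
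$$\chi'=\|w'\|^2-\langle Hw,w'\rangle\ge\|w'\|^2 .$$
The right side is positive, because a nonconstant solution of a smooth autonomous equation never reaches an equilibrium. This is impossible at a first zero. Hence $G$ is increasing, and $g_s\ge\bar g_s$.

**Upper bound.** From $g_s\ge\bar g_s$ and (4) we get $\partial_sp_s(\mu)\le e^{-s\mu}/G_s$. Also $p_s(\mu)\ge e^{-s\mu}p_s(0)$. Hence $\partial_sp_s(\mu)\le p_s(\mu)/g_s(0)$, and so $\chi\le\|w\|^2/g_s(0)$. It follows that
$$\gamma_s:=\frac{G'}{G}=\frac{(L-1)\chi}{\rho^2+\|w\|^2}\le\frac{L-1}{g_s(0)}\le\frac{L-1}{s}.$$
Since $g_s(\mu)\le g_s(0)$,
$$\partial_sg_s=1-\mu g_s+\gamma_sg_s\le L-\mu g_s .$$
Integrating gives $g_s\le L\bar g_s$.

**Residual.** Put $r_s=\mu g_s(\mu)-1$. We have shown that $-e^{-s\mu}\le r_s\le L-1$. Moreover,
$$r_s'=-\mu r_s+\gamma_s\mu g_s\le-\mu r_s+L^2/s .$$
Integrating over $[s/2,s]$ gives $r_s\le Le^{-s\mu/2}+2L^2/(s\mu)$. These bounds prove (2). ∎

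### A.3 Proof of Theorem 5.1

We use the decomposition
$$\theta_{t(s)}-\theta^*=(Hg_s(H)-I)\theta^*+g_s(H)\xi. \tag{5}$$

**Part 1.** By (2) and Lemma A.1, the first term of (5) has squared $\Sigma$-norm at most $C(1/s+1/n)$.

The ratio $g_s/\bar g_s$ is the mean of the increasing function $z\mapsto G_s/G_{s-z}$ under the density proportional to $e^{-z\mu}$ on $[0,s]$. It is therefore nonincreasing in $\mu$, and it lies in $[1,L]$. Likewise, $\bar g_s/\bar g_{s'}$ is the mean of $\mathbf 1\{z\le s\}$ under the corresponding density on $[0,s']$. It is nondecreasing in $\mu$ and lies in $[0,1]$.

Their product $g_s/\bar g_{s'}$ is at most $L$ and has total variation at most $2L$. Summation by parts gives
$$\sup_{s\le s'}\|g_s(H)\xi\|_\Sigma\le3L\max_{k\le n}\Big\|\sum_{j\le k}\bar g_{s'}(\mu_j)\sqrt{\mu_j/n}\,\zeta_jv_j\Big\|_\Sigma .$$
Given $X$, the sums form a martingale. Doob's inequality bounds the second moment of the maximum by $4V(s')$.

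**Part 2.** Given $X$, the variables $\beta_j=\sqrt{n/\mu_j}\,\langle b,v_j\rangle$ are independent with laws $N(\omega_j,1)$, where $\omega_j=\sqrt{n\mu_j}\,\langle\theta^*,v_j\rangle$. Fix $K>1$. We split the indices into three groups.

*First group.* Let $B=\{j:|\omega_j|>1\}$. By Cauchy–Schwarz,
$$|B|\le\sum_j|\omega_j|\le\|\theta^*\|\sqrt{n\operatorname{Tr}H}.$$
For $j\in B$ we have $n\mu_j\ge\|\theta^*\|^{-2}$, so Lemma A.1 gives $V_j(\infty)\le C/n$. Hence $\sum_{j\in B}V_j(\infty)=O_P(n^{-1/2})$.

*Second group.* Let $I=\{j\notin B:1/K\le|\beta_j|\le K\}$, and let $\mathcal G$ be generated by $X$ and all the $|\beta_j|$. Changing the sign of $\beta_j$ applies to $b$ a reflection that commutes with $H$. This reflects $w$ and leaves $G$ unchanged. Consequently $s(t_n)$, the filter, and
$$U=\sum_{j\in I}V_j(s(t_n))$$
are $\mathcal G$-measurable.

Given $\mathcal G$, the signs of the $\beta_j$ are independent. For $j\in I$, each sign has probability at least $\pi_K=1/(1+e^{2K})$. We can therefore generate these signs by marking each $j\in I$ independently with probability $2\pi_K$, using a fair sign at marked indices and the residual law elsewhere. The marked part of $U$ lies in $[0,U]$ and has mean $2\pi_KU$. So it is at least $\pi_KU$ with probability at least $\pi_K$.

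Condition also on the marks and on all unmarked signs. Then
$$\theta_{t_n}-\theta^*=a_0+\sum_{j\text{ marked}}\epsilon_ja_j$$
with independent fair signs $\epsilon_j$, and $\|a_j\|_\Sigma^2\ge V_j(s(t_n))/K^2$ by (2). The norm of such a sum has fourth moment at most three times its squared second moment. By the Paley–Zygmund inequality, its square is at least half its mean with probability at least $1/12$. Thus
$$\Pr\big[R(\theta_{t_n})\ge\pi_KU/(4K^2)\bigm|\mathcal G\big]\ge\pi_K/12 .$$
The hypothesis now implies $U\to0$ in probability.

*Third group.* The sum of $V_j(\sigma_n(\delta))$ over $j\notin B\cup I$ has conditional mean at most $\eta_K\delta$ given $X$, where
$$\eta_K=\sup_{|\omega|\le1}\Pr\big[|N(\omega,1)|\notin[1/K,K]\big].$$

If $s(t_n)\ge\sigma_n(\delta)$, then the three groups together contribute $V(\sigma_n(\delta))=\delta$, and the first two contribute $o_P(1)$. By Markov's inequality, this event has probability at most $2\eta_K+o(1)$. Letting $K\to\infty$ finishes the proof. ∎

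### A.4 Proof of Lemma 5.2

We work on the event that $\|H\|\le2$ and $\|b_*\|/2\le\|b\|\le2\|b_*\|$.

**Part 1.** For $s\le s_e$, inequality (2) gives $\|\theta\|_\Sigma\le\|\theta\|\le Ls\|b\|\le\|\theta^*\|_\Sigma/2$.

**Part 2.** We have $a^{2L}=\rho^2a^{2L-2}+\|\theta\|^2$. Using $a\ge\rho$ and Young's inequality,
$$\rho^{2L}+\|\theta\|^2\le a^{2L}\le\rho^{2L}+L\|\theta\|^2 .$$
By (2), $\|\bar\theta_s\|\le\|\theta_{t(s)}\|\le L\|\bar\theta_s\|$. For $s\ge s_e$ we also have $\|\bar\theta_s\|\ge s_ee^{-2s_e}\|b\|\ge c$. The claim follows from $G^2=(a^{2L})^{1-1/L}$.

**Part 3.** Use $q=p_s(0)$ as the variable. Then
$$dt=dq/G,\qquad s\le Gq\le Ls,\qquad e^{-2s}q\|b\|\le\|w\|\le q\|b\| .$$
With $\tilde G=(\rho^2+q^2\|b\|^2)^{(L-1)/2}$, we obtain $e^{-2(L-1)s}\tilde G\le G\le\tilde G$. Therefore
$$0\le\frac1G-\frac1{\tilde G}\le\frac{2(L-1)s}{G}\le2(L-1)q .$$
At $s=s_e$, Part 2 gives $G\asymp1$, and hence
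$$q_e:=\int_0^{s_e}G_u^{-1}\,du\asymp1. \tag{6}$$
Integrating over $[0,q_e]$ yields
$$t_e=\int_0^{q_e}\frac{dq}{\tilde G}+O(1)=\frac{\kappa(\rho)}{\|b\|}+O(1)=m_n+J_nZ_n+O(1).$$

Finally,
$$Z_n=-\sqrt n\,\langle b-b_*,b_*\rangle/\|b_*\|^3+o_P(1).$$
The variable $\langle b,b_*\rangle$ is the mean of $n$ independent copies of $y\langle x,b_*\rangle$. This product of jointly Gaussian variables has variance $(1+\|\theta^*\|_\Sigma^2)\|b_*\|_\Sigma^2+\|b_*\|^4$. The central limit theorem gives the stated law. ∎

### A.5 Proof of Compatibility Results

**Proof of Theorem 4.1.** The claim about stopping at $s=\sqrt n$ follows from Theorem 5.1(1) and (3).

Also by (3), w.h.p. $\sigma_n(\delta)>\sqrt n$. Since $\|\bar\theta_s\|\le\|\theta^*\|+s\|\xi\|$,
$$\sqrt n/P_n(\delta)=O_P(1). \tag{7}$$
Lemma 5.2(2) then shows that w.h.p.
$$t(\sigma_n(\delta))-t_e\asymp P_n(\delta),\qquad s(t)\ge c(t-t_e)\quad\text{for }t\ge t_e. \tag{8}$$
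In the first relation both sides may be infinite. Its constants do not depend on $\delta$ as long as $P_n(\delta)\ge1$.

*Sufficiency.* By (7), the hypothesis and a diagonal argument, there is a deterministic sequence $K_n\to\infty$ such that w.h.p. $P_n(1/K_n)\ge K_n^2(1+J_n)$. Take $t_n=m_n+K_n(1+J_n)$. Lemma 5.2(3) gives
$$t_n-t_e=(1+o_P(1))K_n(1+J_n).$$
By (8), w.h.p. $cK_n\le s(t_n)<\sigma_n(1/K_n)$. Theorem 5.1(1) gives $R(\theta_{t_n})=O_P(1/K_n+1/n)$.

*Necessity.* Compatibility provides deterministic $t_n$ with $R(\theta_{t_n})\to0$ in probability. Suppose that $\Pr[P_n(\delta)\le KJ_n]\ge\eta$ along a subsequence, for some $\delta,K,\eta>0$. By (7), $J_n\to\infty$ along this subsequence.

Lemma 5.2(1) implies that w.h.p. $t_n\ge t_e$. The limit law of $Z_n$ is unbounded above, so this forces $(t_n-m_n)/J_n\to\infty$. On the other hand, Theorem 5.1(2) and (8) give $t_n-t_e\le CP_n(\delta)$ w.h.p. Hence $P_n(\delta)/J_n\to\infty$ in probability along the subsequence, a contradiction. ∎

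**Proof of Corollary 4.1.** By Lemma A.1, the bias of $\hat\theta$ has squared $\Sigma$-norm at most $C/n$. Given $X$, its noise term is a centered Gaussian vector with mean squared $\Sigma$-norm $V(\infty)$. By the Markov and Paley–Zygmund inequalities, the distribution is benign if and only if $V(\infty)\to0$ in probability. In that case w.h.p. $P_n(\delta)=\infty$, which proves Part 1.

Otherwise there are $\delta,\eta>0$ such that $\Pr[P_n(\delta)<\infty]\ge2\eta$ along a subsequence. Choose numbers $B_n$ with $\Pr[P_n(\delta)\le B_n]\ge\eta$ along it, and choose $\rho_n^*$ with $\kappa(\rho_n^*)\ge\sqrt nB_n$. This proves Part 2.

The first claim of Part 3 follows from (7). The second follows from Theorem 4.2, proved next, with $\alpha$ sufficiently close to $1$. ∎

### A.6 Proofs for Inverse Polynomial Spectra

Define the increasing concave function
$$F(s)=\xi^\top\bar g_s(H)\xi=\frac1n\sum_j(1-e^{-s\mu_j})\zeta_j^2 .$$

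**Lemma A.2.** Let $\lambda_k=k^{-\alpha}$ and fix $\eta>0$. W.h.p.:

1. $\mu_j\asymp j^{-\alpha}$ for all $j\le n$.
2. $1+\|\bar\theta_s\|^2\asymp1+(s/S)^{1+1/\alpha}$ for $s\le n^\alpha$.
3. $R(\theta_{t(s)})\le C(1/s+s^{1/\alpha}/n)$ for $s\le n^\alpha$.
4. $R(\theta_{t(s)})\ge c_\eta>0$ for all $s\ge\eta n^\alpha$.

Moreover, $SF(Sx)\to\Gamma(1-1/\alpha)x^{1/\alpha}$ in probability for each $x>0$.

*Proof.* **Part 1.** The eigenvalue $\mu_j$ is at most the norm of the sample covariance of the coordinates $k\ge j$. Their covariance has effective rank $O(j)$. By (KL) and a union bound,
$$\mu_j\le j^{-\alpha}\Big(1+C\sqrt{(j+\sqrt n)/n}\Big)\qquad(j\le n).$$
For $k\ge j$, $n\mu_j$ is at least $k^{-\alpha}$ times the squared $j$-th singular value of the first $k$ whitened columns of $X$. Apply (DS) with $u=n^{1/4}$, taking $k=j$ for $j\le n/4$ and $k=4n$ otherwise. This proves Part 1. It also shows that $\mu_j=(1+o(1))j^{-\alpha}$ uniformly for $j\le\sqrt n$.

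**Part 2.** By the strong law of large numbers, w.h.p. $\sum_{j\le k}\zeta_j^2=(1+o(1))k$ uniformly for $\log n\le k\le n$. Summation by parts gives $\sum_{j>k}j^{-\alpha}\zeta_j^2\le Ck^{1-\alpha}$ in the same range.

For $n^{1/4}\le s\le n^\alpha$, take $k=\lfloor s^{1/\alpha}\rfloor$. Splitting the sum at $k$ gives the first bound below, and keeping only $k/2<j\le k$ gives the second:
$$F(s)\le Cs^{1/\alpha}/n,\qquad\|\bar g_s(H)\xi\|^2\ge cs^{1+1/\alpha}/n. \tag{9}$$
For $s\le n^{1/4}$, monotonicity gives $F(s)\le Cn^{-3/4}\le C/s$. Part 2 follows, since
$$\|\bar g_s(H)\xi\|^2\le sF(s),\qquad \|\bar\theta_s-\bar g_s(H)\xi\|\le\|\theta^*\| .$$

**Part 3.** For $s\le n^\alpha$, Lemma A.1 gives $\Sigma\preceq C(H+I/s)$. By (2), $(\mu+1/s)g_s(\mu)^2\le2L^2\bar g_s(\mu)$. Applying these bounds and (2) to (5) gives $R(\theta_{t(s)})\le C(1/s+F(s))$. Now use the bounds on $F$ above.

**Part 4.** Let $\Delta=\theta_{t(s)}-\theta^*$ with $s\ge\eta n^\alpha$. By (2), (5) and Part 1,
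$$\langle\xi,\Delta\rangle\ge F(s)-L\|\xi\|\|\theta^*\|\ge c'_\eta>0,\qquad\|\Delta\|\le Cn^{\alpha/2}.$$
Given the noise vector $\boldsymbol\varepsilon$, the coordinates $\xi_k$ are independent with laws $N(0,\lambda_k\|\boldsymbol\varepsilon\|^2/n^2)$. For fixed $K$, Chebyshev's inequality shows that w.h.p.
$$\sum_{k\le Kn}\xi_k^2/\lambda_k\le2K,\qquad\sum_{k>Kn}\xi_k^2\le CK^{1-\alpha}n^{-\alpha}.$$
Therefore $c'_\eta\le\sqrt{2K}\,\|\Delta\|_\Sigma+CK^{(1-\alpha)/2}$. Taking $K$ large proves the claim.

**The limit.** Put $N=S^{1/\alpha}=n/S=o(\sqrt n)$, so that
$$SF(Sx)=\frac1N\sum_j(1-e^{-xS\mu_j})\zeta_j^2 .$$
By the estimates on $\mu_j$ and on the partial sums of $\zeta_j^2$, the terms $j\le MN$ converge to $\int_0^M(1-e^{-xz^{-\alpha}})\,dz$. The other terms contribute at most $CxM^{1-\alpha}$. As $M\to\infty$, the integral tends to $\Gamma(1-1/\alpha)x^{1/\alpha}$. ∎

**Proof of Theorem 4.2 and Theorem 4.3(1).** Put $\beta=(1+1/\alpha)(1-1/L)$. The sign of $\beta-1$ is that of $L-\alpha-1$. By Lemmas 5.2(2) and A.2(2),
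$$t(s)-t_e\asymp I(s):=\int_0^s(1+u/S)^{-\beta}\,du\qquad(1\le s\le n^\alpha). \tag{10}$$
Evaluating the integral gives $I(n^\alpha)\asymp\tau_n$ in every case.

Item 1 of Theorem 4.2 now follows from Lemma 5.2(1) and Lemma A.2(4) with $\eta=1$, taking $c_*$ below both risk lower bounds. Item 3 follows from Lemma A.2(3).

Suppose $J_n=o(\tau_n)$. Uniformly on the stated region, $t-t_e\to\infty$ and $t-t_e=o(\tau_n)$ in probability. Concavity gives $I(\eta n^\alpha)\ge\eta I(n^\alpha)$ for $\eta\le1$. Hence $s(t)\to\infty$ and $s(t)=o(n^\alpha)$, and the risk vanishes by Lemma A.2(3).

Otherwise $\tau_n/J_n$ is bounded along a subsequence. Along it, item 1 and Lemma 5.2(3) give
$$\sup_t\Pr[R(\theta_t)<c_*]\le\sup_t\Pr\big[t_e\in[t-C\tau_n,t]\big]+o(1)\le\Pr\big[|N(0,\varsigma^2)|\le C\tau_n/J_n\big]+o(1).$$
This stays bounded away from one, so compatibility fails. It tends to zero if $J_n/\tau_n\to\infty$, which proves item 2.

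If $\beta<1$, then $I(\eta' n^\alpha)\le C\eta'^{\,1-\beta}\tau_n$. Thus $t\ge t_e+\eta\tau_n$ implies $s(t)\ge\eta'n^\alpha$ for some $\eta'>0$ depending on $\eta$. Lemma A.2(4) proves Theorem 4.3(1). ∎

**Proof of Corollary 4.2.** Let $t_e'$ be the escape time on the subsample. Apply the expansion of $Z_n$ in Section A.4 to both runs. It shows that $(t_e-t_e')/J_n$ converges in law to $N(0,\varsigma^2(1/q-1))$. The two intervals in Theorem 4.2(1) have length $o(J_n)$, so w.h.p. they are disjoint. ∎

### A.7 Proof of the Cutoff

**The limit equation.** Since $\theta^*\ne0$, the map $\Psi:(0,\infty)\to\mathbb R$ is a decreasing bijection with $|\Psi'|\ge c$. Let $Qh$ denote the right side of (1). The kernel $k$ is locally integrable, so for functions bounded by a common constant and $x\le M$,
$$|Qh_1(x)-Qh_2(x)|\le C_M\int_0^x|h_1-h_2|. \tag{11}$$
The map $h\mapsto\Psi^{-1}(Qh)$ preserves the continuous functions with values in $[0,\Psi^{-1}(0)]$. Picard iteration therefore gives a unique solution of (1).

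**Convergence of the kernel.** Put
$$k_n(z)=S^2F'(Sz)=S^2\xi^\top e^{-SzH}\xi .$$
The concave functions $z\mapsto SF(Sz)$ converge by Lemma A.2, so their derivatives $k_n$ converge pointwise to $k$. Their integrals converge as well. By Scheffé's lemma, applied along almost surely convergent subsequences, $k_n\to k$ in $L^1[0,2M]$ in probability.

**Convergence of the gain.** Let $h_n(x)=1/G_{\max(Sx,s_e)}$, which is bounded by Lemma 5.2(2). Let $\epsilon_n=\|(I+n^{1/4}H)^{-1}\theta^*\|$. For every fixed $K$ and large $n$,
$$\epsilon_n\le\|(I+K\Sigma)^{-1}\theta^*\|+K\|H-\Sigma\|\|\theta^*\| .$$
Since $\Sigma$ is injective, $\epsilon_n\to0$ in probability.

Fix $0<x_0<M$ and let $s=Sx$. The following estimates are uniform over $x\in[x_0,M]$. By (2),
$$w_s=h_n(x)\theta^*+\nu+O(\epsilon_n),\qquad\nu=p_s(H)\xi .$$
By (2) and (9), $\|\nu\|\le C_M$ and $\|H\nu\|\le C\|\xi\|$. Decomposing
$$\theta^*=(I+n^{1/4}H)^{-1}\theta^*+n^{1/4}H(I+n^{1/4}H)^{-1}\theta^*,$$
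we obtain
$$|\langle\theta^*,\nu\rangle|\le\epsilon_n\|\nu\|+n^{1/4}\|\theta^*\|\|H\nu\|=o_P(1).$$
By (6), the times before $s_e$ contribute $O(\|\xi\|)$ to $\nu$. Hence
$$\nu=S\int_0^xe^{-S(x-y)H}\xi\,h_n(y)\,dy+o_P(1).$$
Taking squared norms and using $k_n\to k$ gives $\|\nu\|^2=Qh_n(x)+o_P(1)$. Since $\|w_s\|^2=h_n(x)^{-2/(L-1)}-\rho_n^2$, we conclude that
$$\Psi(h_n(x))=Qh_n(x)+o_P(1).$$
By (11), on $[x_0,M]$,
$$|h_n(x)-h(x)|\le C_Mx_0+C_M\int_{x_0}^x|h_n-h|+o_P(1).$$
Apply Gronwall's inequality and then let $x_0\to0$. This proves that $h_n\to h$ in $L^1[0,M]$ in probability.

**Proof of Theorem 4.3(2).** Now $\beta>1$. Lemmas 5.2(2) and A.2(2) give $h_n(x)^2\le C(1+x)^{-\beta}$ for $x\le n^\alpha/S$. Hence $\vartheta<\infty$, and in probability
$$\frac{t(MS)-t_e}{S}\to\int_0^Mh^2,\qquad\frac{t(n^\alpha)-t_e}{S}\to\vartheta. \tag{12}$$

Choose $M$ with $\int_0^Mh^2>(1-\eta)\vartheta$. For $0<t-t_e\le(1-\eta)\vartheta S$, w.h.p. $c(t-t_e)\le s(t)\le MS$. Lemma A.2(3) then gives $R(\theta_t)\le C_\eta/(t-t_e)$.

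For $t\ge t(n^\alpha)$, we have $R(\theta_t)\ge c_*$ and $G^2\ge cn^{\alpha(1-1/L)}$. The gradient of the first layer alone gives
$$-\frac{d}{dt}\hat{\mathcal L}(\theta_t)\ge G^2\|b-H\theta_t\|^2\ge2G^2\mu_n\hat{\mathcal L}(\theta_t). \tag{13}$$
The loss therefore decays at rate at least $cn^{-\alpha/L}$.

By (12), w.h.p. at least $\eta\vartheta S/2$ units of time separate $t(n^\alpha)$ from $t_e+(1+\eta)\vartheta S$. The product $Sn^{-\alpha/L}$ is a positive power of $n$, so by then the loss is smaller than any inverse power of $n$. Finally, $\theta_t$ lies in the span of the data, so $\|\theta_t-\hat\theta\|^2\le2\hat{\mathcal L}(\theta_t)/\mu_n\le n^{-2}$.

**Proof of Theorem 4.3(3).** For every small $\eta>0$, w.h.p.
$$t_e+[\eta S,\,(1-\eta)\vartheta S]\subseteq\{t:R(\theta_t)<c_*\}\subseteq t_e+[0,\,(1+\eta)\vartheta S].$$
The distribution function of $(t_e-m_n)/S$ converges uniformly to that of $N(0,r^2\varsigma^2)$. The largest mass this law gives to an interval of length $\vartheta$ is $2\Phi(\vartheta/(2r\varsigma))-1$. Letting $\eta\to0$ proves the claim. ∎

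## B Comparisons and Discussions

### B.1 Gaussian Initialization

The collapse to benign overfitting does not require orthogonal layers. The following version has no sharp threshold. Its proof uses the rescaling near the origin from [10, 13] and the monotonicity of the normalized margin from [15].

**Proposition B.1.** Let $L\ge3$ and fix the widths. Initialize $W_1=0$ and $W_l=\rho_nA_l$ for $l\ge2$, where the $A_l$ are independent standard Gaussian matrices. Suppose that $\rho_n^{L-2}\mu_n^{-1}\log(1/\mu_n)\to0$ in probability. Then for every deterministic sequence $t_n$,
$$\min\{\|\theta_{t_n}\|,\ \|\theta_{t_n}-\hat\theta\|\}\to0\quad\text{in probability},$$
and the network is compatible if and only if the distribution is benign.

For $\lambda_k=k^{-\alpha}$, the hypothesis reads $\rho_n^{L-2}n^\alpha\log n\to0$.

*Proof.* The hypothesis implies $\rho\to0$. Condition on $A=(A_l)$, and allow constants to depend on $A$.

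Let $U$ be the gradient ascent flow of $N(U)=\langle b_*,\theta(U)\rangle$ started at $(0,A_2,\dots,A_L)$. Almost surely $A_L\cdots A_2\ne0$, so $N$ immediately becomes positive. With $r=\|U\|$, homogeneity gives $r\dot r=LN$, and $\dot N\ge\dot r^2$. Thus $N/r^L$ is nondecreasing, and $U$ blows up at a finite time $T(A)$. Since $T(cA)=c^{2-L}T(A)$, the law of $T$ has no atoms.

The rescaled trajectory $z\mapsto W(\rho^{2-L}z)/\rho$ is the ascent flow of $\langle b,\theta(U)\rangle-\tfrac12\rho^L\|\theta(U)\|_H^2$. It converges to $U$ in probability, uniformly on compact subsets of $[0,T)$. Hence $\theta_t\to0$ uniformly for $t\le(T-\eta)\rho^{2-L}$.

Now put $r=\|W\|$, $D=\hat{\mathcal L}(0)-\hat{\mathcal L}(\theta)$ and $\Xi=D/r^L$. There is $\Xi_0>0$ such that, for every large $K$, w.h.p. some time before $T\rho^{2-L}$ has $r\in[K\rho,3K\rho]$ and $\Xi\ge2\Xi_0$. With $E=\|\theta\|_H^2/2\le Cr^{2L}$,
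$$r\dot r=L(D-E),\qquad\dot D\ge\dot r^2 .$$
Let $r_0$ be a small constant. While $\Xi\ge\Xi_0$ and $r\le r_0$, we have $E\le D/2$, and therefore
$$\dot r\ge cr^{L-1},\qquad\dot\Xi\ge-LE\dot r/r^{L+1}\ge-Cr^{L-1}\dot r .$$
For $r_0$ small enough, $\Xi$ stays above $\Xi_0$ until $r=r_0$. This takes time at most $C(K\rho)^{2-L}$. From then on $D\ge c$, and consequently $\|\theta\|\ge c$ and $r\ge c$.

The matrices $W_{l+1}^\top W_{l+1}-W_lW_l^\top$ are conserved [2, 8], so they remain $O(\rho^2)$. Taking traces, and substituting successively in $W_L\cdots W_2W_2^\top\cdots W_L^\top$, gives
$$\|W_L\|^2=r^2/L+O(\rho^2),\qquad G^2=\|W_L\|^{2L-2}+O(\rho^2r^{2L-4}).$$
Hence $G\ge c$ from then on.

The predictor stays in the span of the data, and (13) holds for any initialization. Taking $K$ large, we obtain, for $t\ge(T+\eta)\rho^{2-L}$,
$$\|\theta_t-\hat\theta\|^2\le C\mu_n^{-1}\exp(-c\eta\mu_n\rho^{2-L})\to0 .$$
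Since $T$ has no atoms, $\sup_z\Pr[|T-z|\le\eta]\to0$ as $\eta\to0$. This proves the first claim.

Because $R(0)>0$, compatibility then implies that the distribution is benign. Conversely, a benign distribution is compatible at any times $t_n=\omega(\rho_n^{2-L})$. ∎

### B.2 Small Learning Rates

Fix $n$ and the sample in the setting of Section 4. By (13) and $G\ge\rho^{L-1}$, the flow has finite length and converges to an interpolating point. Near that point the Hessian is bounded and $\|\nabla_W\hat{\mathcal L}\|^2\ge c\hat{\mathcal L}$, with constants depending on the sample and on $\rho$. The remaining path length of both the flow and small-step gradient descent is then $O(\hat{\mathcal L}^{1/2})$.

Together with the convergence of Euler's method on bounded intervals, this shows that gradient descent converges to the flow uniformly on $[0,\infty)$ as the learning rate tends to zero. So for each $n$ there is a deterministic bound on the learning rate below which the two predictors differ by at most $1/n$ at all times, with probability at least $1-1/n$. Below these bounds, the compatibility criteria of Section 4 hold for gradient descent as well.
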